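# WHEN CHAIN-OF-THOUGHT STOPS HELPING: UNMARKED OMISSIONS CAN HIDE ANY BOUNDED-FAN-IN COMPUTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A computation made of bounded-fan-in steps is efficiently learnable from its chain of thought (CoT). This remains true when steps are omitted at random, provided the gaps are marked. We show that the whole benefit can disappear when the gaps are not marked. Fix any omission rate $\delta\in(0,1)$. Every Boolean circuit can be rewritten, with polynomial overhead, as a deterministic fan-in-three computation whose unmarked traces give a statistical-query (SQ) learner essentially nothing beyond the final answers. For parity on $d$ bits, marked traces allow learning with polynomially many queries, while unmarked traces require $\Omega(\tau^2 2^d)$ queries of tolerance $\tau$, as if there were no trace. Under subexponential hardness of learning with errors, we also rule out every learner running in time $2^{N^c}$ on $N$-node computations, for some $c>0$. These bounds hold although each individual trace can be reconstructed in quasipolynomial time from repeated observations. The proof builds a computation whose last steps cancel the statistical signal of all earlier steps, including the steps that compute the cancellation.

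## 1 INTRODUCTION

Intermediate supervision turns one hard learning problem into many easy ones. Anonymous (2026) makes this precise for an unknown directed acyclic graph (DAG) of bounded-fan-in gates. Under coverage and separation conditions, polynomially many statistical queries to the trace recover the computation, with no prior knowledge of its edges, gates or order. That work asks how far the conclusion extends to noisy or partially observed traces.

Its learner does receive one piece of structure: each observed value is labeled with the node that produced it. Written reasoning seldom carries such labels. When an author skips a step, later steps move up and nothing records the gap. We ask whether the theory survives this loss.

**Missing Values versus Missing Positions.** There are good reasons to expect that it does. Each step has only polynomially many candidate rules, so a learner could hope to test them one step at a time. Moreover, any fixed string can be recovered from quasipolynomially many copies with random deletions (Burudgunte et al., 2026). A deterministic computation has no private randomness, and its input is visible. One might therefore expect unmarked omissions to cost at most a quasipolynomial factor. We prove that the cost can be exponential.

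**Contributions.**

- We compile any circuit into a deterministic fan-in-three DAG, written in evaluation order, whose unmarked trace looks to statistical queries like a draw from one fixed distribution. That distribution depends on neither the input nor the function (Theorem 1).
- We deduce that SQ lower bounds for learning from final answers transfer to learning from unmarked traces (Corollary 1). For parity, the exponential bound transfers up to a constant factor (Corollary 2). The same DAGs are easy to learn when omissions are marked (Proposition 1).
- Assuming subexponential hardness of learning with errors (LWE), we extend the hardness to arbitrary sample-based learners (Theorem 2).

## 2 Related Work

**Learning from Intermediate Steps.** Positive results go back to Rivest and Sloan (1988) and include Wies et al. (2023), Kim and Suzuki (2025), Joshi et al. (2025) and Anonymous (2026). Joshi et al. (2026) prove hardness when traces come from several linear-threshold reasoners. We have a single reasoner, and each of its steps reads three bits.

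**The Deletion Channel.** Reconstructing an $N$-bit string takes at least $N^{\Omega(\log\log N)}$ deletion traces (OpenAI, 2026a). Quasipolynomial sample size and time suffice (Burudgunte et al., 2026; OpenAI, 2026b). Encoding each gate value by one of two nearly indistinguishable strings therefore gives superpolynomial hardness of learning, but cannot give more than quasipolynomial hardness. Larger lower bounds are known for mixtures of strings (Ban et al., 2019) and for strings of probabilities (Rivkin et al., 2025). Both use randomness that the observer never sees. Our Lemma 1 is a multivariate form of the moment-matching principle of Ban et al. Alternating strings with a displaced defect appear in Holden and Lyons (2020).

**Leakage and Self-Reference.** Masking wires comes from private circuits (Ishai et al., 2003), and reducing weak leakage to a few probes follows the viewpoint of Duc et al. (2014). Those constructions use fresh randomness or an evolving secret state, and ours has neither. A regular layout that lets a computation describe itself is used by Gács (1986) and Durand et al. (2012). Theorem 2 uses the key-dependent encryption technique of Applebaum et al. (2009).

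## 3 Preliminaries

### 3.1 The Statistical Query Model with Omissions

A *fan-in-$s$ DAG* has input bits $X$, a list $Z$ of intermediate bits, and an output bit $Y$. Each non-input bit is a function of at most $s$ inputs and earlier intermediate bits. Let $N$ be the number of nodes, and let $X\sim D$.

**Definition 1 (Observation Models).** Fix $\delta\in(0,1)$.

- *Without CoT*, an observation is $(X,Y)$.
- With *marked omissions*, it also contains $Z$, with each entry independently replaced by $\bot$ with probability $\delta$.
- With *unmarked omissions*, the symbols $\bot$ are then removed. The observation is $(X,\tilde Z,Y)$, where $\tilde Z$ is the remaining subsequence.

In each model, $\mathrm{STAT}(\tau)$ takes a $[-1,1]$-valued function of an observation and returns its expectation within $\tau$ (Kearns, 1998).

Write $\mathrm{cp}(D)=\sum_xD(x)^2$ and $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$. The norm $\|\cdot\|$ of a signed measure is its $\ell_1$ norm. The *Fourier norm* of a function of bits is the sum of the absolute values of its Fourier coefficients. Constants $c,C>0$ and polynomial bounds may depend on $\delta$.

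### 3.2 Motivating Example: Marked Omissions

A small change to the algorithm of Anonymous (2026) handles marked omissions. For approximate prediction it needs no coverage or separation condition.

**Proposition 1.** *For constant $s$ and every $D$, fan-in-$s$ DAGs can be learned to error $\varepsilon$ from marked traces in polynomial time, using $O(N^{s+1})$ queries of tolerance $\varepsilon(1-\delta)^{s+1}/(4N)$.*

> **Question.** *Does CoT keep its advantage over final answers if the same bits are shown, in the same order, without the symbols $\bot$?*

## 4 Hiding a Computation in Its Own Trace

Let $f:\{0,1\}^d\to\{0,1\}$ have a circuit of size at most $n$, where $n\ge d$ is sufficiently large. The input is $x=(x^\circ,\mathbf c)$, and $f$ reads only $x^\circ$. The part $\mathbf c$ is empty except in Theorem 2.

We write the computation as small displacements of markers in a periodic string. The channel retains only low-degree information about these displacements and about their common translation. Small displacements can therefore be cancelled, on average, by occasional large displacements further to the right. The DAG samples these corrections itself, using a hash of its input as coins.

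### 4.1 The Construction

**Auxiliary Quantities.** A *slot with displacement* $m\in[-g,g]$ is the word

$$u_m=(01)^{g+m}\,0\,(01)^{g-m}=0\,b_1\bar b_1\cdots b_{2g}\bar b_{2g},\qquad b_i=[m\ge i-g].\tag{1}$$

The extra $0$ is its *marker*. The trace will be

$$u_0^T\,u_{m_1}\cdots u_{m_L}\,u_0^T,\qquad m\in\mathbb Z^L,\quad\|m\|_\infty\le M.$$

Let $\Phi(m)$ be the law of this word after unmarked omissions. Slots $1,\dots,B$ are *work slots*. Slots $B+1,\dots,L$ are *correction slots*.

Put $n_0=4n^2+1$. A *pattern* $w$ consists of registers numbered $k=0,\dots,n^2-1$. Each is empty or holds a pair $(i,\nu)$ with $B<i\le L$ and $\nu\in[n_0]$. Different registers hold different positions $i$. Define $v(w)\in\mathbb Z^L$ by

$$v(w)_i=-(\nu H-k)\quad\text{if register $k$ holds }(i,\nu),$$

with all other coordinates zero. We will have $H>n^2$, so a nonzero coordinate determines $k$ and $\nu$. Each register is encoded in binary as an integer in $[0,Ln_0]$, with $0$ meaning empty.

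**Step 1: Extract Coins from the Input.** A *coin scheme* consists of a binary key $\kappa$, a map $\mathrm{Dec}:\mathbb Z\to\{0,1\}$, and polynomials $\Lambda_1,\dots,\Lambda_J$ in the bits of $(\kappa,x)$. These have degree at most two and nonnegative integer coefficients. Key length, input length and coefficient sums are $\mathrm{poly}(n)$. For every input that can occur, there must be $\rho(\kappa,x)\in\mathbb F_2^J$ such that

$$\mathrm{Dec}(\Lambda_A)=\bigoplus_{j\in A}\rho_j(\kappa,x)\quad\text{for all }A\subseteq[J],\qquad\text{where }\Lambda_A:=\sum_{j\in A}\Lambda_j.$$

For Theorem 1, $\mathrm{Dec}$ is reduction modulo two and

$$\Lambda_j=\sum_{b=1}^{8n^3+1}\Big(\kappa_{b,j,0}+\sum_{i=1}^d\kappa_{b,j,i}\,x_i\Big).\tag{2}$$

Thus $\rho$ is the sum of $8n^3+1$ affine maps, one for each block $b$ of the key.

Split $\rho=(\rho',\rho'')$, where $\rho'$ has $O(n^3)$ bits and $\rho''$ has $2n^2$ bits.

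**Step 2: Choose a Correction.** Let $\zeta=(\kappa,x,f(x^\circ))$. Appendix B.2 specifies a sampler that uses only $\rho'$. It outputs a pattern $w^*$, a sign $\sigma$, and a set $S$ of at most $2n^2$ coordinates of $\zeta$. Set

$$w=\begin{cases}w^*&\text{if }\sigma\chi_S(\zeta)=1,\\ \text{the empty pattern}&\text{otherwise.}\end{cases}\tag{3}$$

Let $\mathcal B$ be the following Boolean circuit on $(\kappa,x,\rho')$. It computes $f$ and runs the sampler. It evaluates $\chi_S(\zeta)$ as a running XOR of the bits $[i\in S]\wedge\zeta_i$. It then ANDs each bit of $w^*$ with the outcome of the test in (3). Its outputs are $f(x^\circ)$ and $w$.

**Step 3: Mask the Computation.** Lay out $\mathcal B$ on a $K\times K$ grid, with inputs at fixed places in the first row and outputs at fixed places in the last. Each cell below the first row is a function of the three nearest cells above it. Each cell holds a wire of $\mathcal B$ or a constant. Adjacent swaps give such a layout with $K$ polynomial in the size of $\mathcal B$.

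Read $\rho''$ as a polynomial of degree below $2n$ over $\mathbb F_{2^n}$. The *mask* of cell $i$ is the first bit of its value at $i$. This equals $\bigoplus_{j\in A_i}\rho_j$ for an efficiently computable set $A_i$. For uniform $\rho''$, any $2n$ masks are independent and uniform. Let $\mu_i$ be the value of cell $i$ XOR its mask.

We evaluate the masked grid by a straight-line program on integers in $[0,R)$. An instruction may apply any function to two inputs or earlier values. The bits of $\kappa$ are constants. For each cell $i$, the program does the following.

1. Compute $\Lambda_{A_i}$, one monomial at a time.
2. Pack it into one integer with $\mu_j$ and $\Lambda_{A_j}$ for the three parent cells $j$, using Horner's rule in a large enough base. In the first row, pack it instead with the relevant bit of $(\kappa,x)$ or the relevant $\Lambda_j$.
3. Obtain $\mu_i$ from the packed integer in one instruction.

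Finally, the program unmasks each output cell in the same way and packs each register of $w$ into one integer. We pad with zero instructions so that all cells take equally many instructions and each register is allotted $n$ bits. Only the $\lceil\log_2(1+Ln_0)\rceil$ bits in use enter the packing.

Every value in this program is a polynomial of degree at most two in the bits of $(\zeta,\mu,w)$, with nonnegative integer coefficients. These polynomials do not depend on the truth tables of the grid. Choose $R$ larger than all their coefficient sums.

**Step 4: Write the Trace.** An instruction $V=F(V_1,V_2)$ occupies two work slots, with displacements

$$P=RV_1+V_2,\qquad P'=R^2V+P.$$

By (1), writing a slot means computing its threshold bits in increasing order. For $0\le b<R$,

$$[P\ge Ra+b]=[V_1\ge a+1]\vee\big([V_1\ge a]\wedge[V_2\ge b]\big),$$

and for every $t$,

$$[P'\ge t+1]=[P'\ge t]\wedge[P'\ne t].$$

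The event $P'=t$ is either impossible or equivalent to $P=(t\bmod R^2)$, which two thresholds of $P$ decide. Also $[V\ge a]=[P'\ge R^2a]$, so later instructions can read $V$.

The correction slots have displacements $v(w)$ and use the same recursion as $P'$. Their positive thresholds are zero. The event $v(w)_i=-(\nu H-k)$ says that register $k$ holds $(i,\nu)$, which two thresholds of that register decide. The output $Y$ copies the bit holding $f(x^\circ)$.

Every bit thus depends on at most three earlier bits. Call the resulting DAG $G_\kappa$. Its displacement vector is

$$m=z(\zeta,\mu,w)+v(w),\tag{4}$$

where $z$ is supported on $[B]$. Each $z_i$ has degree at most two and Fourier norm at most $R^3$. There are at most $B$ bits in $(\zeta,\mu,w)$.

**Parameters.** The sampler refers to the layout that contains it, but the definition is not circular. If the layout parameters have at most $n$ bits, the sampler uses $O(n^3)$ coins and runs in a polynomial time that does not depend on $K$ (Appendix B).

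We therefore fix $J$, then the coin scheme, then $K=\mathrm{poly}(n)$ large enough to hold $\mathcal B$. This determines $B$. Put $W=n_0B$ and $L=B+nW$, and then choose $R$. Finally set

$$H=512\,n\,n_0^2B^3R^3,\qquad M=n_0H,\qquad g=(CnLM)^8,\qquad T=CgW^3$$

for a large integer $C$. All parameters are polynomial in $n$, so they have at most $n$ bits when $n$ is large.

### 4.2 Correctness of the Construction

Two properties of the channel drive the proof. Both are proved in Appendix E.

**Lemma 1 (Displacements).** *There is a polynomial $\Phi_n(m)$ of total degree at most $n$, with signed measures as coefficients, such that $\|\Phi(m)-\Phi_n(m)\|\le2^{-n}$ for all integer vectors with $\|m\|_\infty\le M$.*

**Lemma 2 (Translations).** *Let $m$ be supported on $[L-W]$, and let $m^{\to\Delta}$ be its translate by $\Delta$ slots to the right. On $\Delta\in\{0,\dots,W\}$, the map $\Delta\mapsto\Phi(m^{\to\Delta})$ is within $2^{-n}$ of a polynomial of degree at most $n$.*

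For an arbitrary $\rho\in\mathbb F_2^J$, define $m(\kappa,x,\rho)$ by (4), computing $w$ and $\mu$ from that $\rho$. The actual trace corresponds to $\rho=\rho(\kappa,x)$.

**Proposition 2.** *There is a distribution $\Pi$ on strings, not depending on $f$, $\kappa$ or $x$, with the following properties.*

*(a) For all $\kappa$ and $x$, and uniform $\rho$, we have $\|\mathbb E_\rho\Phi(m(\kappa,x,\rho))-\Pi\|=O(2^{-n})$.*

*(b) Both $\Pi$ and $2\Pi-\Phi(0)$ are efficiently samplable probability distributions.*

*(c) For fixed $\rho$ and $x^\circ$, each coordinate of $m$, as a function of $(\kappa,\mathbf c)$, has degree at most $4n^2$ and Fourier norm at most $M$.*

Part (a) treats the coins as truly random. Part (c) lets us replace them by the hash (2), even though the key of the hash is written in every trace. This gives our main result.

**Theorem 1.** *Fix $\delta\in(0,1)$. For all sufficiently large $n\ge d$ there are $N=\mathrm{poly}(n)$ and an efficiently samplable distribution $\Pi$ with the following property. Every $f:\{0,1\}^d\to\{0,1\}$ of circuit size at most $n$ has a family of deterministic $N$-node fan-in-three DAGs $G_\kappa$, each computing $f$ on every input, such that for every $D$ and every query $\phi$ with values in $[-1,1]$,*

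$$\mathbb E_\kappa\Big[\Big(\mathbb E_{G_\kappa}\,\phi(X,\tilde Z,Y)-\mathbb E_{X\sim D}\,\phi^\circ(X,f(X))\Big)^2\Big]\le16\,\mathrm{cp}(D).$$

*Here $\kappa$ is uniform, $\tilde Z$ is the unmarked trace of $G_\kappa$ on $X\sim D$, and $\phi^\circ(x,y)=\mathbb E_{\tilde z\sim\Pi}\,\phi(x,\tilde z,y)$.*

## 5 Some Consequences

### 5.1 Transfer of Lower Bounds, and Parity

**Corollary 1.** *Let $\mathcal F$ be a class of functions of circuit size at most $n$. Suppose a learner makes $Q$ queries of tolerance $\tau$ to unmarked traces under $D$. Suppose it reaches error $\varepsilon$ with probability at least $\pi$, for every valid oracle and every $N$-node fan-in-three DAG computing a member of $\mathcal F$. Then $\mathcal F$ can be learned to error $\varepsilon$ without CoT, using $Q$ queries of tolerance $\tau/2$, with probability at least $\pi-64Q\,\mathrm{cp}(D)/\tau^2$.*

**Corollary 2.** *Let $D$ be uniform on $\{0,1\}^d$, with $d\ge3$. For some $N=\mathrm{poly}(d)$, consider the $N$-node fan-in-three DAGs that compute parities. Learning them from unmarked traces, to error $1/4$ with probability $3/4$, requires*

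$$Q\ge\tau^2\,2^d/768$$

*queries to $\mathrm{STAT}(\tau)$.*

By Proposition 1, the same targets under the same distribution are learnable in polynomial time once the omissions are marked.

### 5.2 Beyond Statistical Queries

We use the subexponential form of LWE with binary secrets (Regev, 2009; Brakerski et al., 2013).

**Condition 1.** *There are $\eta\in(0,1)$, a power of two $q=\mathrm{poly}(\lambda)$, and an efficiently samplable integer noise $e$ with $|e|\le q/\lambda^\eta$, such that the following holds for large $\lambda$. For uniform $\kappa\in\{0,1\}^\lambda$, no circuit of size $2^{\lambda^\eta}$ distinguishes independent samples $(a,\,e-\langle a,\kappa\rangle\bmod q)$, with $a$ uniform in $\mathbb Z_q^\lambda$, from uniform samples with advantage above $2^{-\lambda^\eta}$.*

**Theorem 2.** *Assume Condition 1 and fix $\delta\in(0,1)$. Every $f$ of circuit size at most $n$ has deterministic fan-in-three DAGs $G_\kappa$ of size $\mathrm{poly}(n)$, and distributions $D_\kappa$, with the following properties. For uniform $x^\circ$ and $\mathbf c\sim D_\kappa$, the output is $f(x^\circ)$. For uniform $\kappa$, circuits of size $2^{n/2}$ have advantage $O(2^{-n/2})$ in distinguishing unmarked observations from observations in which $\mathbf c$ is uniform and $\tilde Z\sim\Pi$, independently of each other and of $x^\circ$.*

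*Consequently, for some $c>0$, no algorithm running in time $2^{N^c}$ learns fan-in-three DAGs from unmarked traces under all input distributions, to error $1/4$ with probability $3/4$.*

### 5.3 Repeated Inputs

The lower bounds persist if each example includes any constant number $r$ of independent unmarked traces of its input. Those can be generated from one trace at omission rate $\delta^r$, by sending each surviving symbol to a suitably distributed nonempty subset of the copies. This splitting device is used by Burudgunte et al. (2026).

With quasipolynomially many traces per input, the learner can reconstruct $Z$ (OpenAI, 2026b) and apply Proposition 1. So the hardness depends on seeing each input only a few times.

## 6 Concluding Remarks

Bounded fan-in makes a trace informative when its entries can be matched to nodes. Once a constant fraction of entries disappears without notice, bounded fan-in guarantees no advantage over final answers. Any general positive theory for such traces must restrict the way the computation is written.

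**Limitations and Future Directions.** Our traces are designed to be hard, and their polynomial overhead is large. We make no claim about natural traces such as prefix parities. We also do not claim that our DAGs satisfy the coverage and separation conditions of Anonymous (2026). Fan-in two and vanishing omission rates remain to be understood. It would also be useful to base Theorem 2 on one-way functions alone.

## REFERENCES

K. Alexander. The effect of disorder on polymer depinning transitions. *Comm. Math. Phys.*, 2008.

Anonymous. Why chain-of-thought helps: A statistical query theory of intermediate reasoning. Submitted to ICLR 2027, 2026.

B. Applebaum, D. Cash, C. Peikert, and A. Sahai. Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*, 2009.

F. Ban, X. Chen, A. Freilich, R. Servedio, and S. Sinha. Beyond trace reconstruction: Population recovery from the deletion channel. *FOCS*, 2019.

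A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.

Z. Brakerski, A. Langlois, C. Peikert, O. Regev, and D. Stehlé. Classical hardness of learning with errors. *STOC*, 2013.

A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

A. Duc, S. Dziembowski, and S. Faust. Unifying leakage models: From probing attacks to noisy leakage. *EUROCRYPT*, 2014.

B. Durand, A. Romashchenko, and A. Shen. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.*, 2012.

P. Gács. Reliable computation with cellular automata. *J. Comput. Syst. Sci.*, 1986.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *J. ACM*, 1986.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.

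N. Holden and R. Lyons. Lower bounds for trace reconstruction. *Ann. Appl. Probab.*, 2020.

Y. Ishai, A. Sahai, and D. Wagner. Private circuits: Securing hardware against probing attacks. *CRYPTO*, 2003.

N. Joshi, G. Vardi, A. Block, S. Goel, Z. Li, T. Misiakiewicz, and N. Srebro. A theory of learning with autoregressive chain of thought. *COLT*, 2025.

N. Joshi, R. Magen, N. Srebro, N. Tsilivis, and G. Vardi. Learning to think from multiple thinkers. arXiv:2604.24737, 2026.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.

J. Kim and T. Suzuki. Transformers provably solve parity efficiently with chain of thought. *ICLR*, 2025.

OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026a.

OpenAI. Uniform quasipolynomial-time trace reconstruction. Preprint, github.com/openai/math, 2026b.

D. Ornstein. Random walks I. *Trans. Amer. Math. Soc.*, 1969.

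O. Regev. On lattices, learning with errors, random linear codes, and cryptography. *J. ACM*, 2009.

R. Rivest and R. Sloan. Learning complicated concepts reliably and usefully. *AAAI*, 1988.

J. Rivkin, G. Valiant, and P. Valiant. A generalized trace reconstruction problem: Recovering a string of probabilities. *STOC*, 2025.

N. Wies, Y. Levine, and A. Shashua. Sub-task decomposition enables learning in sequence to sequence tasks. *ICLR*, 2023.

## A Some Classical Facts

**Fact 1 (Interpolation).** *Let $0<\xi_1<\dots<\xi_{n_0}$ be integers with $\xi_1\le h$ and consecutive differences $h$. For $0\le j\le n$ there are efficiently computable rationals $c_{j,\nu}$ such that $\sum_\nu c_{j,\nu}F(\xi_\nu)$ is the coefficient of $t^j$ in every polynomial $F(t)$ of degree at most $n$. They satisfy*

$$\sum_\nu|c_{0,\nu}|\le2,\qquad\sum_\nu|c_{j,\nu}|\le h^{-j}\quad(j\ge1).$$

*The same holds for the nodes $-\xi_\nu$.*

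*Proof.* The interval $[0,\xi_{n_0}]$ has length at least $4n^2h$. On it, the Markov brothers' inequality gives $\sup|F'|\le\sup|F|/(2h)$. Every point is within $h$ of a node, so $\sup|F|\le2\max_\nu|F(\xi_\nu)|$. Iterating the derivative bound shows that the coefficient of $t^j$ is at most $2(2h)^{-j}\max_\nu|F(\xi_\nu)|$ in absolute value. Duality gives the weights, and linear programming finds them. □

**Fact 2** (Blum et al., 1994; in this form, Anonymous, 2026, Fact 2). *Learning a class of $m$ pairwise orthogonal Boolean functions without CoT, to error $1/4$ with probability $2/3$, requires at least $\tau^2(2m/3-4)$ queries to $\mathrm{STAT}(\tau)$.*

**Fact 3 (Binomial Estimates).** *For fixed $p\in(0,1)$,*

$$\Pr[\mathrm{Bin}(k,p)=i]\le Ck^{-1/2}e^{-c(i-pk)^2/k}.$$

*For large $k$, this probability is $\Omega(k^{-1/2})$ whenever $|i-pk|=O(\sqrt k)$.*

## B Proof of Theorem 1

### B.1 One Correction Step

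For a pattern $w$ and uniform $\mu$, define

$$\Psi_\zeta(w)=\mathbb E_\mu\,\Phi\big(z(\zeta,\mu,w)+v(w)\big).$$

A pattern has *level $l$* if it uses only the first $ln$ registers and only positions up to $B+lW$.

**Lemma 3.** *Let $1\le l\le n$ and let $w$ have level $l-1$. From $w$ and $O(n^2)$ random bits, one can compute a pattern $w'$ of level $l$, a number $\theta\in[-1/8,1/8]$, and a set $S$ of at most $2n$ coordinates of $\zeta$, such that for every $\zeta$,*

$$\Psi_\zeta(w)=\Phi(v(w))+\mathbb E\big[\theta\,\chi_S(\zeta)\,\Phi(v(w'))\big]+O(2^{-n}).\tag{5}$$

*The running time is bounded by a polynomial in $n$ that does not depend on $K$.*

*Proof.* Write $v=v(w)$, replace $\Phi$ by $\Phi_n$, and expand in the work coordinates:

$$\Phi_n(z+v)=\Phi_n(v)+\sum_{j=1}^n\ \sum_{i_1\le\dots\le i_j\le B}z_{i_1}\cdots z_{i_j}\,A_{i_1\dots i_j}.$$

We rewrite each summand in three stages.

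*(i) Express its coefficient by large displacements.* Give each distinct index among $i_1,\dots,i_j$ its own register $k\in[(l-1)n,ln)$. Set the other work coordinates to zero. Apply Fact 1 in each remaining variable, with nodes $-(\nu H-k)$. This writes $A_{i_1\dots i_j}$ as a combination of measures $\Phi_n(m')$, with coefficients at most $H^{-j}$ in absolute value. Each $m'$ is $v$ with one node placed at each of these indices. It is supported on $[L-W]$ and satisfies $\|m'\|_\infty\le M$.

*(ii) Average the masks.* Expand each $z_{i_h}$ in characters of at most two bits of $(\zeta,\mu,w)$. There are at most $B^2$ such characters, and their coefficients are at most $R^3$ in absolute value. A product of $j$ of them averages over $\mu$ either to zero or to $\pm\chi_S(\zeta)$ with $|S|\le2n$. The sign is determined by $w$.

*(iii) Translate into the correction slots.* Replace $\Phi_n(m')$ by $\Phi(m')$. By Lemma 2 and Fact 1 with nodes $B,2B,\dots,n_0B$,

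$$\Phi(m')=\sum_{\nu}c_{0,\nu}\,\Phi\big(m'^{\to\nu B}\big)+O(2^{-n}).$$

Each translate equals $v(w')$ for a pattern $w'$ of level $l$.

A term of the resulting sum is specified by $j$, a translation, and $j$ triples consisting of an index, a character and a node. Its weight is at most $2(R^3/H)^j$ in absolute value.

Choose each of these data uniformly, after rounding its range up to a power of two. Every valid term has probability at least $(4nn_0)^{-1}(8B^3n_0)^{-j}$. Let $\theta$ be its weight divided by its probability. For an invalid choice, put $\theta=0$, $S=\varnothing$ and $w'=w$. Then

$$|\theta|\le8nn_0\,(8B^3n_0R^3/H)^j\le1/8.$$

The total absolute weight is $\mathbb E|\theta|\le1/8$. Since $\sum_\nu c_{0,\nu}=1$, this bound also holds before stage (iii). The approximation errors therefore sum to $O(2^{-n})$, proving (5).

To compute one term, we need the polynomials $z_i$ for at most $n$ indices. Arithmetic on $i$ locates its cell or output register and its instruction there. The polynomial then follows from Step 3, using only the coin scheme and a bounded number of sets $A_j$. No truth table of the grid is needed. All indices have $O(n)$ bits, which gives the time bound. □

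### B.2 The Sampler and Proposition 2

Start from the empty pattern $w_0$. Apply Lemma 3 repeatedly with fresh coins to obtain $(w_l,\theta_l,S_l)$ for $l=1,\dots,n$. This chain does not depend on $\zeta$ or $f$. Put $\beta_l=4^{-l}$ for $l\ge1$, and $\beta_0=1-\sum_{l=1}^n\beta_l\ge2/3$. Define

$$\Pi=\sum_{l=0}^n\beta_l\,\mathbb E\,\Phi(v(w_l)).$$

Part (b) follows, since $\beta_0\ge1/2$.

For part (a), let $a_l=-\theta_l\chi_{S_l}(\zeta)$. Define $q_0=\beta_0$ and

$$q_l=\beta_l+a_lq_{l-1}=\beta_l+\sum_{i<l}\beta_i\,a_{i+1}\cdots a_l.$$

Since $\sum_{i<l}4^{-i}8^{-(l-i)}\le4^{-l}$, we have $0\le q_l\le2\beta_l$. The variable $q_{l-1}$ is determined before step $l$, so (5) gives

$$\mathbb E[q_{l-1}\Psi_\zeta(w_{l-1})]=\mathbb E[q_{l-1}\Phi(v(w_{l-1}))]-\mathbb E[a_lq_{l-1}\Phi(v(w_l))]+O(\beta_{l-1}2^{-n}).$$

Also $\mathbb E[q_n\Psi_\zeta(w_n)]=\mathbb E[q_n\Phi(v(w_n))]+O(4^{-n})$. Summing, and using $q_l-a_lq_{l-1}=\beta_l$, we obtain

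$$\sum_{l=0}^n\mathbb E[q_l\Psi_\zeta(w_l)]=\Pi+O(2^{-n}).\tag{6}$$

The sampler realizes the weights $q_l$ through the test (3).

1. Generate the chain.
2. Choose $l\in[n]$ with probability $2\beta_l$ and set $w^*=w_l$. With the remaining probability, output the empty pattern with $S=\varnothing$ and $\sigma=1$, and stop.
3. Choose $i<l$ with probability $(\beta_i/\beta_l)|\theta_{i+1}\cdots\theta_l|$. Set $S=S_{i+1}\triangle\cdots\triangle S_l$, and let $\sigma$ be the sign of $\prod_{h=i+1}^l(-\theta_h)$. With the remaining probability, take $S=\varnothing$ and a uniform sign.

Given the chain and $l$, the test (3) succeeds with probability $q_l/(2\beta_l)$. Thus, given the chain, level $l\ge1$ is chosen and accepted with probability $q_l$. In all other cases $w=w_0$. Taking total masses in (6) shows that these cases have probability $q_0+O(2^{-n})$. Hence

$$\mathbb E\,\Psi_\zeta(w)=\Pi+O(2^{-n}).$$

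Rounding the probabilities to $2n$ binary digits preserves this estimate. The sampler then uses $O(n^3)$ coins.

For uniform $\rho$, any $2n$ bits of $\mu$ are uniform conditionally on $\rho'$. The polynomial $\Phi_n(z+v)$ has degree at most $2n$ in $\mu$. By Lemma 1,

$$\mathbb E_\rho\Phi(m(\kappa,x,\rho))=\mathbb E\,\Psi_\zeta(w)+O(2^{-n}),$$

which proves (a).

For (c), fix $\rho$ and $x^\circ$. The wires computing $f$ and $(w^*,\sigma,S)$ are now constant. Every other wire of $\mathcal B$ is a constant or a possibly negated parity of at most $2n^2$ bits of $(\kappa,\mathbf c)$. The same is then true of every bit of $(\zeta,\mu,w)$. So each $z_i$ has degree at most $4n^2$ and Fourier norm at most $R^3\le M$. A correction coordinate equals $v(w^*)_i(1+\sigma\chi_S(\zeta))/2$ and also satisfies (c). □

### B.3 Replacing the Coins by the Hash

Use the coin scheme (2). Put $\phi_x=\phi(x,\cdot,f(x))$ and

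$$F(\kappa,x,\rho)=\big\langle\phi_x,\ \Phi_n(m(\kappa,x,\rho))-\mathbb E_{\tilde\rho}\,\Phi_n(m(\kappa,x,\tilde\rho))\big\rangle.$$

Then $|F|\le3$ and $\mathbb E_\rho F=0$. By Proposition 2(c), $F$ has degree at most $4n^3$ in $\kappa$ for fixed $x$ and $\rho$. By Lemma 1 and Proposition 2(a), the difference in Theorem 1 equals

$$\sum_xD(x)\,F(\kappa,x,\rho(\kappa,x))+O(2^{-n}).\tag{7}$$

Let $x\ne x'$. We can write

$$F(\kappa,x,\rho)\,F(\kappa,x',\tilde\rho)=\sum_{|S|\le8n^3}\chi_S(\kappa)\,h_S(\rho,\tilde\rho).$$

Each such $S$ misses a block of the key. That block is a uniform affine map, so its values at $x$ and $x'$ are independent and uniform. Hence $\kappa_S$, $\rho(\kappa,x)$ and $\rho(\kappa,x')$ are jointly uniform.

Term by term, we may therefore replace the two hash values by independent uniform strings. Since $\mathbb E_\rho F=0$, this gives

$$\mathbb E_\kappa\big[F(\kappa,x,\rho(\kappa,x))\,F(\kappa,x',\rho(\kappa,x'))\big]=0.$$

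The sum in (7) thus has $L^2$ norm at most $3\sqrt{\mathrm{cp}(D)}$. For large $n$, the error term is at most $2^{-n/2}\le\sqrt{\mathrm{cp}(D)}$. Theorem 1 follows. □

## C Proofs of Proposition 1 and the Corollaries

**Proposition 1.** There are $O(N^{s+1})$ candidate rules, each consisting of a node, at most $s$ parents and a truth table. For each rule, query the event that all its variables are visible and the rule is violated. Dividing by the known probability of visibility estimates its violation probability within $\varepsilon/(4N)$.

Keep the rules whose estimate is at most $\varepsilon/(2N)$. Starting from the inputs, repeatedly place a node that has a kept rule whose parents are already placed. The earliest unplaced node always qualifies through its true rule. Each chosen rule fails with probability at most $\varepsilon/N$, and the learned DAG is correct whenever none fails. □

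**Corollary 1.** Answer each query $\phi$ with a no-CoT answer to $\phi^\circ$ of tolerance $\tau/2$. This run does not depend on $\kappa$. By Theorem 1 and Markov's inequality, each answer is a valid $\mathrm{STAT}(\tau)$ answer for $G_\kappa$, except with probability $64\,\mathrm{cp}(D)/\tau^2$ over $\kappa$.

Compare the run with the valid oracle for $G_\kappa$ that returns the simulated answer when it is valid and the exact expectation otherwise. A union bound over the $Q$ queries gives the claim. □

**Corollary 2.** Take $n=O(d)$ and note that $\mathrm{cp}(D)=2^{-d}$. If $Q<\tau^22^d/768$, Corollary 1 gives a no-CoT learner with success probability at least $2/3$. Fact 2 then forces $Q\ge(\tau^2/4)(2^{d+1}/3-4)$, a contradiction for $d\ge3$. □

## D Proof of Theorem 2

**The Coin Scheme.** Take $\lambda=\lceil n^{4/\eta}\rceil$. Under $D_\kappa$, draw a uniform $\rho\in\mathbb F_2^J$ and let $\mathbf c$ list, in binary, the encryptions

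$$(a_j,b_j),\qquad b_j=e_j-\langle a_j,\kappa\rangle+\rho_jq/2\bmod q.$$

Put $\Lambda_j=b_j+\langle a_j,\kappa\rangle$, computed over the integers. Since $J=O(n^3)$, any sum of the noises is below $q/4$ in absolute value. Rounding modulo $q$ is therefore a valid decoder, and Section 4 applies.

We may assume that $\kappa$ has more than $4n^3$ ones, which fails with probability $2^{-\Omega(\lambda)}$. Any $4n^3$ bits of $\mathbf c$ are then uniform for each fixed plaintext. Indeed, given its noise, each ciphertext is uniform subject to one linear equation with more than $4n^3$ unit coefficients.

**Decomposing an Observation.** Use the representation (8) from Appendix E.1. Abbreviate $r(\rho)=r_\Xi(m(\kappa,x,\rho))$, and let $\bar r$ be its mean over uniform $\rho$ with $x$ fixed. By Proposition 2(a), the trace given $x$ has law within $O(2^{-n})$ of

$$\tfrac12\big(2\Pi-\Phi(0)\big)+\tfrac12\,\mathbb E_\Xi\Big[\big(1+2r(\rho(\kappa,x))-2\bar r\big)\mathcal K_\Xi\Big].$$

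We generate observations of this form from LWE samples, without knowing $\kappa$. Draw $x^\circ$ and toss a fair coin. On heads, draw the trace from $2\Pi-\Phi(0)$ and encrypt a uniform plaintext. On tails, draw $\Xi$ and a trace from $\mathcal K_\Xi$. It remains to draw $\mathbf c$ with density $1+2r(\rho(\kappa,x))-2\bar r$ relative to $D_\kappa$.

The Fourier norm is submultiplicative. So (8) and Proposition 2(c) give

$$r(\rho)=\sum_{S,S'}\hat r_\rho(S,S')\,\chi_S(\kappa)\,\chi_{S'}(\mathbf c),\qquad\sum_{S,S'}|\hat r_\rho(S,S')|\le\tfrac18,$$

with $|S'|\le4n^3$. Proceed as follows.

1. Draw independent uniform plaintexts $\rho^1$ and $\rho^0$.
2. Choose $(S,S')$ with probability $4|\hat r_{\rho^1}(S,S')|$, and let $\sigma$ be the sign of that coefficient. With the remaining probability, take $S=S'=\varnothing$ and a uniform sign.
3. Draw a uniform sign $t$. If $S'=\varnothing$, take $t=1$.
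4. Encrypt $\rho^1$ if $\sigma t\chi_S(\kappa)=1$, and $\rho^0$ otherwise. Repeat this encryption until $\chi_{S'}(\mathbf c)=t$.

Step 4 does not require $\kappa$. Each plaintext bit has the form $\alpha\oplus\alpha'\bigoplus_{i\in S}\kappa_i$ with $\alpha,\alpha'$ known. Adding $(q/2)(\alpha'\mathbf 1_S,\alpha)$ to a fresh LWE sample encrypts this bit. Stopping after $n$ attempts costs error at most $2^{-n}$.

For nonempty $S'$, the sign $\chi_{S'}(\mathbf c)$ is unbiased under every plaintext. Average over $t$ and over the choice in step 2. The branch that encrypts $\rho^1$ contributes density $\frac12+2r(\rho(\kappa,x))$ relative to $D_\kappa$. The branch that encrypts $\rho^0$ contributes $\frac12-2\bar r$. Their sum is the required density.

**Conclusion.** If the LWE samples are replaced by uniform samples, this procedure outputs a uniform $\mathbf c$ independent of $x^\circ$ and of the trace. The trace then has law $\Pi$.

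The coefficients $\hat r$ can be listed to the required precision in time $2^{O(n\log n)}$, far below $2^{\lambda^\eta}$. Simulating $2^{n/2}$ observations incurs total error $O(2^{-n/2})$. Condition 1 now gives the first assertion.

Condition 1 also gives subexponentially secure one-way functions. Hence there are pseudorandom functions of circuit size at most $n$ with security $2^{n^{\Omega(1)}}$ (Goldreich et al., 1986; Håstad et al., 1999). Let $f$ be such a function. A successful learner running in time $2^{N^c}$, tested on a fresh example, predicts $f$ with probability at least $9/16$. By the first assertion it does almost as well on simulated observations, which can be generated from pairs $(x^\circ,f(x^\circ))$ alone. For small $c$, this contradicts pseudorandomness. □

## E Technical Lemmas

Put $p=1-\delta^2$. Each copy of $01$ leaves a nonempty *piece* with probability $p$. Given that it does, the piece has a fixed law $\mathcal P$ on $\{01,0,1\}$. A surviving marker leaves the piece $0$. The unmarked trace is the concatenation of the pieces.

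### E.1 Proof of Lemma 1

Let $\Xi\in\mathbb Z^{2L}$ count the pieces left by the $2L$ runs $(01)^{g\pm m_i}$. Its coordinates are independent with laws $\mathrm{Bin}(g\pm m_i,p)$. The law $\mathcal K_\Xi$ of the trace given $\Xi$ does not depend on $m$. Call $\Xi$ *typical* if all its coordinates are within $g^{5/8}$ of $pg$. By Hoeffding's inequality, it is atypical with probability at most $2^{-n-2}$ whenever $\|m\|_\infty\le M$.

Let $\psi$ be the digamma function. For a typical count $\xi$,

$$\frac{\Pr[\mathrm{Bin}(g+t,p)=\xi]}{\Pr[\mathrm{Bin}(g,p)=\xi]}=\exp\int_0^t\big(\log\delta^2+\psi(g+1+u)-\psi(g-\xi+1+u)\big)\,du.$$

The right side is analytic for complex $|t|\le g^{1/4}$. Since $\psi(z)=\log z+O(1/|z|)$ in the right half-plane, the integrand is $O(g^{-3/8})$ there. The product of the $2L$ ratios thus has modulus at most $\exp(CLg^{-1/8})\le2$ on the polydisc of radius $g^{1/4}$.

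By Cauchy's estimate, its Taylor coefficients of degree $j$ are at most $2g^{-j/4}$ in absolute value. Their absolute sum, multiplied by $M^j$, is at most $2(LMg^{-1/4})^j\le2\cdot32^{-j}$.

Let $r_\Xi(m)=\sum_\pi r_{\Xi,\pi}m^\pi$ consist of the terms of degrees $1$ to $n$, and put $r_\Xi=0$ for atypical $\Xi$. With $\Xi$ drawn under $m=0$, we define $\Phi_n$ and record the bound

$$\Phi_n(m)=\mathbb E_\Xi\big[(1+r_\Xi(m))\,\mathcal K_\Xi\big],\qquad\sum_\pi|r_{\Xi,\pi}|\,M^{|\pi|}\le\tfrac18.\tag{8}$$

The two atypical probabilities and the discarded Taylor terms contribute at most $2^{-n}$ in total. □

### E.2 The Number of Slots Cannot Be Counted

Multiply signed measures on strings by concatenation. The norm is submultiplicative, and the unit $1$ is the point mass at the empty string. Let $U$ be the law of the unmarked trace of $u_0$.

**Lemma 4.** *For all sufficiently large $g$ and all $t\ge1$, we have $\|U^{t+1}-U^t\|\le C\sqrt{g/t}$.*

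*Proof.* We first show that $U^g$ and $U^{g+1}$ have constant overlap, by a second-moment calculation of the kind used for pinning models (Alexander, 2008). We then amplify the overlap by the coupling of Ornstein (1969).

*Densities.* Let $t\in\{g,g+1\}$ and $|\ell-2pg^2|\le g$. For the word $u_0^t$, let $\mathcal L$ be the number of pieces and $I$ the set of indices of pieces that come from markers. Put $\alpha=\mathcal P(0)\in(0,1)$. On piece sequences $\omega$ of length $\ell$, the law of the pieces has density

$$h_t(\omega)=\mathbb E\Big[\mathbf 1\{\mathcal L=\ell\}\prod_{i\in I}\frac{\mathbf 1\{\omega_i=0\}}{\alpha}\Big]$$

relative to $\mathcal P^{\otimes\ell}$. Markers contribute at most $g+1$ pieces, so Fact 3 gives

$$\mathbb E_\omega h_t=\Pr[\mathcal L=\ell]\ge c/g.\tag{9}$$

Let $(\mathcal L',I')$ be an independent copy of $(\mathcal L,I)$, and put $b=1/\alpha-1$. Then

$$\mathbb E_\omega h_t^2=\mathbb E\big[\mathbf 1\{\mathcal L=\mathcal L'=\ell\}(1+b)^{|I\cap I'|}\big]=\sum_{A\subseteq[\ell]}b^{|A|}\Pr[A\subseteq I,\ \mathcal L=\ell]^2.\tag{10}$$

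*Gaps.* Consider a stretch of the source bounded by markers or by the ends of the word. It contains $jg$ copies of $01$ and at most $j$ other markers, for some $1\le j\le2g+2$. Write

$$E_j(i)=\exp\big(-c(i-pjg)^2/(jg)\big).$$

Since $j\le2\sqrt{jg}$, Fact 3 bounds the probability that the stretch leaves $i-1$ pieces by $C(jg)^{-1/2}E_j(i)\,\mathbf 1\{i\le3jg\}$. Let $a(i)$ be the sum of these bounds over $j\le2g+2$.

Since $jg\le4g^2$, we have $\sum_jE_j(i)\le\sum_je^{-c(i/g-pj)^2/4}\le C$. This and Cauchy–Schwarz give

$$a(i)^2\le C/i,\qquad a(i)^2\le C\sum_j(jg)^{-1}E_j(i).\tag{11}$$

For $\gamma>0$, use the second bound and split at $i=pjg/2$:

$$\sum_{i\ge1}a(i)^2e^{-\gamma i/g^2}\le C\sum_{j\ge1}(jg)^{-1/2}e^{-\gamma pj/(2g)}+C\sum_{j\ge1}e^{-cjg}\le C\gamma^{-1/2}+Ce^{-cg}.$$

Fix a constant $\gamma$ such that this is at most $1/(2b)$ for large $g$.

*Second moment.* A set $A$ of size $k$ cuts $[0,\ell+1]$ into gaps $i_0+\dots+i_k=\ell+1$. Sum over the markers that produce the elements of $A$. The stretches between them are independent, so

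$$\Pr[A\subseteq I,\ \mathcal L=\ell]\le\prod_{h=0}^ka(i_h).$$

Some gap is at least $(\ell+1)/(k+1)$. Apply the first bound in (11) to that gap and the weighted sum to the other $k$. Then (10) yields

$$\mathbb E_\omega h_t^2\le\sum_{k\ge0}b^k\,\frac{C(k+1)^2}{\ell+1}\,e^{\gamma(\ell+1)/g^2}\,(2b)^{-k}\le\frac{C}{g^2}.$$

*Overlap.* By (9) and the Paley–Zygmund inequality, each of the events $h_g\ge c/(2g)$ and $h_{g+1}\ge c/(2g)$ has probability bounded below by a positive constant. Both are increasing in the independent indicators $\mathbf 1\{\omega_i=0\}$. By Harris's inequality, their intersection has probability at least the product of their probabilities. Hence $\mathbb E_\omega\min(h_g,h_{g+1})\ge c/g$.

Sum over the at least $2g$ values of $\ell$ and concatenate the pieces. We obtain nonnegative measures with

$$U^g=O+O_0,\qquad U^{g+1}=O+O_1,\qquad\|O\|\ge c.$$

*Amplification.* For $t\ge g+1$ we have $2U^t=(O+O_0)U^{t-g}+(O+O_1)U^{t-g-1}$. So for $t,t'\ge g+1$,

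$$\begin{aligned}2(U^{t'}-U^t)={}&O\,(U^{t'-g}-U^{t-g-1})+O\,(U^{t'-g-1}-U^{t-g})\\&+O_0\,(U^{t'-g}-U^{t-g})+O_1\,(U^{t'-g-1}-U^{t-g-1}).\end{aligned}$$

Take norms and iterate $\lfloor t/(g+1)\rfloor$ times, starting from $t'=t+1$. The difference of the exponents performs a symmetric walk that moves by $\pm1$ with total probability $\|O\|$. A term vanishes when this walk reaches zero, and every surviving difference has norm at most two. Started at one, the walk survives $k$ steps with probability at most $C/\sqrt{k+1}$. This proves the lemma. □

### E.3 Proof of Lemma 2

By Lemma 4 and the choice of $T$, we have $\|U^{T/W}(U-1)\|\le1/(2W)$. Powers of $U$ commute, so

$$\|U^T(U-1)^j\|\le(2W)^{-j}\qquad(0\le j\le W).$$

Let $V$ be the law of the unmarked trace of $u_{m_1}\cdots u_{m_{L-W}}$. Then

$$\Phi(m^{\to\Delta})=U^{T+\Delta}\,V\,U^{T+W-\Delta}=\sum_{i,j\ge0}\binom{\Delta}{i}\binom{W-\Delta}{j}\,U^T(U-1)^i\,V\,(U-1)^jU^T.$$

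The terms with $i+j\le n$ form a polynomial in $\Delta$ of degree at most $n$. By Vandermonde's identity, the remaining terms have total norm at most

$$\sum_{k>n}\binom Wk(2W)^{-k}\le2^{-n}.\qquad\square$$
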